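\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmax}{\overline\tau}
\newcommand{\tmin}{\underline\tau}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{The Data Rate of Robust Boundary Stabilization\\ for Coupled Nonlinear Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ scalar conservation laws, coupled by a linear boundary condition, whose output reaches the controller through a digital channel. The linearization is exponentially unstable, and no finite data rate keeps it bounded. For genuinely nonlinear laws with a fully actuated inflow, we show that the least rate which keeps the maximum norm of the state below $\eps$, against initial states and disturbances of size $\eta$, has order $1/(\eps\log(\eps/\eta))$. For commensurate speeds this holds whenever $\eps/\eta$ is large and $\eps\log(\eps/\eta)$ is small. For almost all speeds it holds if $\eps\log^{n+1}(\eps/\eta)$ is small as well. The lower bound allows arbitrary coders and controllers. The upper bound is attained by injecting a small square wave whose shocks collect the errors. For commensurate speeds, a single controller of fixed rate gives local disturbance-to-state stability with a gain of order $1/\log(1/s)$. No finite-rate controller has a smaller order of gain for actuator disturbances, or makes the equilibrium exponentially stable. For arbitrary speeds, if only the sensor is disturbed, with a known bound $\Delta$, a rate independent of $\Delta$ brings small initial states to size $O(\sqrt\Delta)$.
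\end{abstract}

\section{Introduction}
For a finite-dimensional plant, the data rate needed for stabilization is the sum of the real parts of the unstable eigenvalues. A hyperbolic system that is destabilized by its boundary reflections has infinitely many such eigenvalues, and this sum diverges. We determine what replaces it when the transport is nonlinear.

\subsection{System Class}
For $z\in(0,1)$ and $t\ge0$, consider
\begin{subequations}\label{eq:sys}
\begin{gather}
\partial_t g_i(X_i)+\partial_z X_i=0\quad(1\le i\le n),\qquad X(\cdot,0)=X^0,\label{eq:pde}\\
X(0,t)=HX(1,t)+Bu(t)+w(t),\qquad y(t)=X(1,t)+d(t).
\end{gather}
\end{subequations}
Here $X_i$ is a flow, $g_i(X_i)$ is the corresponding density, and $g_i'(v)$ is the time in which the value $v$ crosses the domain. The matrices $H$ and $B$ are constant. The initial state $X^0$, the sensor error $d$ and the actuator disturbance $w$ are only bounded and measurable. We take $g_i\in C^2$ with $g_i(0)=0$ and $\tau_i:=g_i'(0)>0$. Since our results concern small solutions, we also take $\tau_i/2\le g_i'\le2\tau_i$ on $\R$. The speeds are called \emph{commensurate} if all ratios $\tau_i/\tau_j$ are rational. Each statement specifies which of the following assumptions it uses.
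\begin{itemize}
\item[\bf(A1)] \emph{Genuine nonlinearity:} $g_i''(0)\ne0$ for every $i$.
\item[\bf(A2)] \emph{Full actuation:} $B$ has rank $n$.
\item[\bf(A3)] \emph{Instability:} $\det(I-H\diag(e^{-s\tau_i}))$ has a zero with $\operatorname{Re}s>0$.
\end{itemize}

\subsection{Motivation}
With linear $g_i$ and $w=0$, system \eqref{eq:sys} is the one studied by Tanwani, Prieur and Tarbouriech \cite{TPT}. They introduce disturbance-to-state stability (DSS) in the maximum norm, obtain it with a low-pass controller, and deduce how many quantizer levels suffice for practical stability. They end by asking whether their hypotheses can be relaxed, and whether nonlinear controllers do better.

Their hypotheses in fact exclude (A3). In the notation of \cite[Theorem~2]{TPT}, the first condition bounds the last diagonal block of the matrix inequality by $\beta_2(e^{-\mu}D^2-H^\top D^2H)$. Positivity of this block forces $\|DHD^{-1}\|_2<1$, so the plant is stable without control. Moreover, their quantizer may switch arbitrarily fast, so its number of levels is not a data rate. This leaves the question behind their work: how many bits per unit time does an unstable hyperbolic plant need, for a given accuracy and a given disturbance level?

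\subsection{Literature Overview}
Finite-dimensional data-rate theorems are surveyed in \cite{NFZE}. The rate for local stabilization is there determined by the linearization \cite{NEMM}, and input-to-state stability is obtained by zooming quantizers \cite{LN,ZY}. We borrow zooming from these works, and the counting of control signals by volume from \cite{NEMM,CK}.

For hyperbolic systems, input-to-state estimates in sup norms are proved in \cite{BCH1}. Entropy solutions of boundary-coupled scalar laws are stabilized, with exact measurements, in \cite{Dus,BCH2}. Quantized designs for linear infinite-dimensional plants appear in \cite{ETT,Bek,Wak}; these give sufficient conditions. For linear plants, high-bandwidth filtered feedback requires stable boundary reflections \cite{MBA}. We know of no published rate--accuracy law for a plant satisfying (A3).

The idea that shocks destroy information goes back to Lax. It is quantified by the bounds of order $1/\eps$ on the Kolmogorov $\eps$-entropy in $L^1$ of solutions at a fixed time \cite{DG,AGN}. Those bounds involve neither feedback nor persistent disturbances.

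\subsection{Contribution}
Under (A1)--(A3), Theorem~\ref{thm:law} shows that the least rate for accuracy $\eps$ at disturbance level $\eta$ has order
\[
\frac1{\eps\log(\eps/\eta)},
\]
in a range of small $\eps,\eta$ that depends on the arithmetic of the speeds. The reason is as follows. An error of size $\eta$ needs about $L=\log(\eps/\eta)$ passages through the domain to reach size $\eps$. A wave of amplitude $\eps$ shifts it by about $\eps$ per passage. All errors in a time window of length $\eps L$ can therefore be swept into one shock, and only the position of that shock has to be transmitted. Errors that are further apart cannot be merged in time by any control.

Theorem~\ref{thm:dss} gives, for commensurate speeds, a local DSS estimate at a fixed rate, and shows that its logarithmic gains cannot be improved. Theorem~\ref{thm:sensor} treats arbitrary speeds when $w=0$ and a bound on $d$ is known. Proposition~\ref{prop:sd} replaces (A2) by a dissipativity condition when $\eps/\eta$ is a large constant.

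\section{Refined Problem Formulation}

\subsection{Preliminaries}
We write $|\cdot|$ for the maximum norm of a vector, and $\|\cdot\|$ for the induced matrix norm or the essential supremum of a function. Put
\[
M=1+\|H\|,\qquad \tmin=\min\tau_i,\qquad\tmax=\max\tau_i,\qquad x(t)=X(0,t).
\]
Logarithms are natural. The positive constants $c,C$ depend only on the plant unless stated otherwise, and may change from line to line.

\begin{defn}
A \emph{coder--controller of rate $R$} has sampling times $0=t_0<t_1<\cdots\to\infty$ and finite alphabets $\cQ_j$ with $\log\#\cQ_j\le R(t_j-t_{j-1})$. At time $t_j$, $j\ge1$, it transmits a symbol of $\cQ_j$ that is an arbitrary function of $y|_{[0,t_j]}$. On $[t_j,t_{j+1})$, the control is a bounded measurable function determined by the first $j$ symbols.

We denote by $R^*(\eps,\eta)$ the infimum of the rates at which one can ensure
\[
\|X^0\|,\|d\|,\|w\|\le\eta\quad\Longrightarrow\quad\|X(\cdot,t)\|\le\eps\ \text{ for all }t\ge0 .
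\]
\end{defn}

\subsection{Grids and the Mass Recursion}
A \emph{grid} is a step $\delta>0$ together with integers $m_i\ge1$ whose \emph{mismatch} $\beta=\max_i|m_i\delta-\tau_i|$ is at most $\tmin/4$. Its \emph{cells} are $I_k=[k\delta,(k+1)\delta)$. Let $\overline m=\max m_i$ and $p=\sum m_i$. Then $\delta\le5\tmin/4$, $p\le C/\delta$ and $\overline m\le C\min m_i$. Integrals over cells will obey the recursion
\begin{equation}\label{eq:rec}
\mu(k)=H\big(\mu_i(k-m_i)\big)_{1\le i\le n}.
\end{equation}
Its state $\zeta(k)\in\R^p$ has entries $\zeta_{i,l}(k)=\mu_i(k-l)$, $1\le l\le m_i$. Write $\zeta(k+1)=A\zeta(k)$, and set
\[
h=\sum_{|\lambda|>1}\log|\lambda|,
\]
where $\lambda$ runs over the eigenvalues of $A$ with multiplicity. The nonzero eigenvalues are the numbers $e^{s\delta}$ with $\det(I-H\diag(e^{-sm_i\delta}))=0$. For $\xi\in\R^p$ we put $\xi_{i,l}=0$ when $l\le0$.

Let $\Omega(\theta)\ge1$ be the least number such that every closed interval of that length contains an $\omega$ with
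\begin{equation}\label{eq:bohr}
\dist(\omega\tau_i,\Z)\le\theta\quad\text{for all }i .
\end{equation}
A large solution $\omega$ gives a grid with $\delta=1/\omega$ and $\beta\le\theta\delta$. By almost periodicity, $\Omega(\theta)$ is finite for every $\theta>0$. It is bounded for commensurate speeds. Almost every vector $\tau$ satisfies $|k\cdot\tau|\ge c|k|^{-n}$ for $k\in\Z^n\setminus\{0\}$, and then $\Omega(\theta)\le C\theta^{-n}$ for $\theta\le1$, by the bound on ergodization times in \cite{BGW}.

\section{Existence of Solutions}
Solutions are entropy solutions; see \cite{Daf} for the standard facts in this section. Since $g_i$ is increasing, Kruzhkov's inequalities are the same whether $t$ or $z$ is the evolution variable. The outflow at time $t$ depends only on $X^0$ and on the inflow before $t-\tmin/2$. Every closed loop therefore has a unique solution, constructed by steps.

Let $S_i$ be the solution map of \eqref{eq:pde} from $z=0$ to $z=1$, acting on functions of $t\in\R$, and let $Sx=(S_ix_i)_i$. Then $X(1,t)=Sx(t)$ for $t>2\tmax$. We use three properties.
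\begin{itemize}
\item \emph{Maximum principle.} Both $\|X(\cdot,t)\|$ and $|X(1,t)|$ are bounded by the supremum of $|x|$ over $[t-2\tmax,t]$, together with $\|X^0\|$ if $t\le2\tmax$.
\item \emph{Finite speed.} Among inflows whose values on $[t-2\tmax,t]$ lie in an interval where $\sigma_1\le g_i'\le\sigma_2$, the solution near $(z,t)$ depends only on $x_i$ near $[t-\sigma_2z,t-\sigma_1z]$.
\item \emph{Contraction.} For an interval $I$, $\int_I|S_ix_i-S_i\bar x_i|\le\int_{I-[\tau_i/2,2\tau_i]}|x_i-\bar x_i|$.
\end{itemize}

Now assume (A1). After changing the signs of some components, there are $\kappa\ge1$ and $\eps_0\le1$ such that $4\kappa\eps_0\le\tmin$ and $1/\kappa\le g_i''\le\kappa$ on $[-\eps_0,\eps_0]$. For inflows with values in this interval we can use Lax's formula. Drop the index $i$. Let $g^*$ be the conjugate of an extension of $g|_{[-\eps_0,\eps_0]}$ with the same bounds on $g''$, and let $V$ be a primitive of $x$. A primitive of $Sx$ is
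\begin{equation}\label{eq:lax}
\min_s\{V(s)+g^*(t-s)\}.
\end{equation}
The minimizers $s(t)$ are nondecreasing in $t$, and $t-s(t)=g'(Sx(t))$. Minimality of $s=s(t)$ gives
\begin{equation}\label{eq:min}
V(s+\ell)-V(s)\ge\ell\,Sx(t)-\kappa\ell^2/2\qquad(\ell\in\R),
\end{equation}
and hence
\begin{equation}\label{eq:foot}
\operatorname*{ess\,lim\,inf}_{\sigma\uparrow s}x(\sigma)\le Sx(t)\le\operatorname*{ess\,lim\,sup}_{\sigma\downarrow s}x(\sigma).
\end{equation}
The next lemma is proved in the Appendix, as are Lemmas~\ref{lem:start} and~\ref{lem:h}.

\begin{lem}\label{lem:lax}
Let the scalar inflows $x,\bar x$ take values in $[-\eps_0,\eps_0]$.
\begin{itemize}
\item[(a)] If $\bar x$ is nondecreasing and $|x-\bar x|\le b$ on an open interval containing both minimizers for $t$, then $|Sx(t)-S\bar x(t)|\le b$.
\item[(b)] If $|\int_Ix|\le b|I|+\theta$ for all intervals $I\subset[t-2\tau,t-\tau/2]$, then $|Sx(t)|\le b+\sqrt{2\kappa\theta}$.
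\item[(c)] For every interval $I$, $|\int_ISx|\le\sup_{\tau/2\le\sigma\le2\tau}|\int_{I-\sigma}x|$.
\end{itemize}
\end{lem}

\section{Closed Loop and Stability Analysis}
In this section we assume (A1) and (A2). We design a control under which the closed loop reduces exactly to a forced version of \eqref{eq:rec}.

\subsection{The Carrier}
Fix a grid and a number $a>0$ such that
\begin{equation}\label{eq:small}
\kappa\beta\le a,\qquad C_0a\le\min\{\delta,\eps_0\},\qquad C_0:=100\kappa^2M .
\end{equation}
Fix also a positive nonincreasing sequence with $a_k=a$ for $k\le0$ and $a_{k-\overline m}\le2a_k$. Define $v_i^0$ by $g_i'(v_i^0)=m_i\delta$, so that $|v_i^0|\le a$, and put
\[
\phi_i(v)=g_i(v_i^0+v)-g_i(v_i^0)-m_i\delta v .
\]
Let $v_{i,k}^-<0<v_{i,k}^+$ solve $\phi_i(v)=\kappa a_k^2/2$. Then $a_k\le|v_{i,k}^\pm|\le\kappa a_k$. The \emph{carrier} $x^c$ is the square wave whose $i$-th component is $v_i^0+v_{i,k}^+$ on the first half of $I_k$, and $v_i^0+v_{i,k}^-$ on the second half.

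The \emph{core} of $I_k$ is the closed interval of radius $r_k=a_k/(4\kappa)$ about its midpoint. Write $\rho(t)=\dist(t,\delta\Z)$. An inflow $x$ is \emph{confined} if $|x|\le\eps_0$ and $|g_i'(x_i)-m_i\delta|\le\delta/10$ for all $i$. By \eqref{eq:small}, this holds when $|x-v^0|\le6\kappa Ma$. Given a perturbation $e$, put
\[
\tilde e=S(x^c+e)-Sx^c ,
\]
and call $I_k$ \emph{regular} if $\int_{I_k}|e_i|<a_kr_k$ for all $i$, and $|e|\le a_k/2$ on $I_k$ off the core.

The following lemma says that regular cells do not interact, and that errors move toward the midpoints.

\begin{lem}\label{lem:cell}
Suppose that $x^c+e$ is confined and all cells are regular. Then $\tilde e_i$ on $I_{k+m_i}$ depends only on $e_i$ on $I_k$. Let $\mu=\int_{I_k}e_i$, and suppose that $|e_i|\le D\circ\rho$ on $I_k$ off the core, where $D:\R\to\R_+$ is nondecreasing and $\overline D:=D(\delta/2)\le a_k/2$. Then, on $I_{k+m_i}$:
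\begin{itemize}
\item[(i)] $\int\tilde e_i=\mu$, \ $\int|\tilde e_i|\le|\mu|+2\delta\overline D$, \ and $|\tilde e_i|\le3\kappa a_k$;
\item[(ii)] $|\tilde e_i(t)|\le D(\rho(t)-r_k)$ at distances greater than $(|\mu|+\delta\overline D)/a_k$ from the midpoint.
\end{itemize}
\end{lem}

\begin{proof}
Drop the indices $i,k$ and translate the cell to $[0,\delta]$. Subtract $v^0$ from the solution and use the time $t-m\delta z$. The flux is then $\phi$, with $\phi(0)=\phi'(0)=0$. Call the inflow $v$ and the outflow $\tilde v$, and apply \eqref{eq:lax}--\eqref{eq:foot} with $\phi$ in place of $g$.

\emph{No minimizer lies in the core.} At a minimizer $s$, adding \eqref{eq:min} for $\ell=\pm2r$ gives
\[
\int_s^{s+2r}v-\int_{s-2r}^sv\ge-4\kappa r^2=-ar .
\]
If $s$ were in the core, the carrier would contribute at most $-(v^+-v^-)r\le-2ar$ to the left side, and $e$ would contribute less than $ar$. This is impossible.

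\emph{The cell is isolated.} Confinement gives $|s(0)|\le\delta/10$. If $s(0)>0$, then $\tilde v(0)>0$ by \eqref{eq:foot}, which contradicts $-s(0)=\phi'(\tilde v(0))$. Regularity of the preceding cell excludes $s(0)<0$ in the same way. Thus $s(0)=0$, and likewise $s(\delta)=\delta$. By monotonicity, $s$ maps the cell into itself. Formula \eqref{eq:lax} now gives the first assertion, and $\int_0^\delta\tilde v=\int_0^\delta v$. Applying this also to $e=0$ gives $\int\tilde e=\mu$.

\emph{Shape of the outflow.} There is $t^*$ such that $s(t)$ lies to the left of the core for $t<t^*$, and to the right for $t>t^*$. Define
\[
W^+(t)=\min\{v^+,(\phi')^{-1}(t)\},\qquad W^-(t)=\max\{v^-,(\phi')^{-1}(t-\delta)\}.
\]
Since $\phi(v^+)=\phi(v^-)$, the shock of the carrier is stationary. Its outflow is $W^+$ on the first half of the cell and $W^-$ on the second. Also $a\le W^+-W^-\le2\kappa a$ on the cell.

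Let $t<t^*$ with $\tilde v(t)\ne W^+(t)$. Then either $s(t)>0$, or $s(t)=0$ and $\tilde v(t)>v^+$. In both cases \eqref{eq:foot} yields
\[
|\tilde v(t)-v^+|\le\min\{\overline D,D(s(t)+r)\}.
\]
In particular $\tilde v(t)\ge a/2$, so $t-s(t)=\phi'(\tilde v(t))\ge2r$. Since $\tilde v(t)\le(\phi')^{-1}(t)$, the number $W^+(t)$ lies between $\tilde v(t)$ and $v^+$. Therefore
\[
|\tilde v(t)-W^+(t)|\le\min\{\overline D,D(t-r)\}\qquad(t<t^*).
\]
Symmetrically, $|\tilde v(t)-W^-(t)|\le\min\{\overline D,D(\delta-t-r)\}$ for $t>t^*$.

Let $I'$ be the interval between $t^*$ and $\delta/2$. We have shown that $\tilde e$ differs from $\pm(W^+-W^-)1_{I'}$, with a fixed sign, by at most $\overline D$. Hence
\[
a|I'|\le\int_{I'}(W^+-W^-)\le|\mu|+\delta\overline D ,
\]
and (i) and (ii) follow.
\end{proof}

\subsection{Control Architecture and Closed Loop}
The carrier is switched on at a time not earlier than $2\tmax$, which we take as the new origin. Only the preceding $2\tmax$ time units of inflow matter, so we set $x=0$ before them. Put $\bar x=x^c1_{t\ge0}$ and $\bar y=S\bar x$. Both are known in advance. Using (A2), choose
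\begin{equation}\label{eq:u}
Bu=\bar x-H\bar y+\sum_{k\ge0}\frac{f_k}{2r_k}1_{\text{core of }I_k},
\end{equation}
where $f_k\in\R^n$ is a function of the measurements $Y(l)=\int_{I_l}(y-\bar y)$, $l<k$. From now on $e=(x-\bar x)1_{t\ge0}$. Switching on has the same effect as a short disturbance.

\begin{lem}\label{lem:start}
Suppose that $|x|\le\eta$ for $t<0$, $|w|\le\eta$ on $I_0$, and $M\eta\le a$. Then $x|_{t\le\delta/4}$ is confined and independent of the $f_k$. There is a function $d^\flat$ such that every confined continuation of it satisfies $Sx-\bar y=\tilde e+d^\flat$ for $t\ge0$. Moreover $|d^\flat|\le2M\eta$, and
\[
d^\flat_i=S_i(x_i1_{t<0})\ \text{ for }t<m_i\delta-\delta/8,\qquad d_i^\flat=0\ \text{ for }t>m_i\delta+\delta/8 .
\]
\end{lem}

Let $w^\flat=w+Hd^\flat$. The \emph{mass model} is the discrete system
\begin{equation}\label{eq:model}
\mu(k)=H(\mu_i(k-m_i))_i+f_k+\int_{I_k}w^\flat,\qquad Y(k)=(\mu_i(k-m_i))_i+\int_{I_k}(d+d^\flat),
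\end{equation}
with $\mu(k)=0$ for $k<0$, closed by the same rule for $f_k$. To bound the errors off the cores, put $D_k(\ell)=0$ if $k<0$ or $\ell\le0$, and otherwise
\begin{equation}\label{eq:env}
D_k(\ell)=\|w^\flat1_{I_k}\|+\|H\|\max_iD_{k-m_i}(\ell-r_{k-m_i}).
\end{equation}
Write $\overline D_k=D_k(\delta/2)$.

\subsection{Reduction to the Mass Model}
\begin{prop}\label{prop:red}
Under the hypotheses of Lemma~\ref{lem:start}, suppose that the mass model satisfies
\begin{equation}\label{eq:cond}
|\mu(k)|+|f_k|+\delta\overline D_k\le c_1a_k^2\quad(0\le k\le k_1),\qquad c_1:=\frac1{40\kappa M}.
\end{equation}
Then, for these $k$, the loop \eqref{eq:sys}, \eqref{eq:u} has the same $Y(k)$ and $f_k$ as the model. The cell $I_k$ is regular, $\int_{I_k}e=\mu(k)$, $|e|\le D_k\circ\rho$ off the core, and $|x-v^0|\le6\kappa Ma_k$ on $I_k$.
\end{prop}

\begin{proof}
We construct $e$ one cell at a time, leaving it zero on the cells not yet treated. Suppose that the cells before $I_k$ have the stated properties. By Lemma~\ref{lem:cell} they determine $\tilde e$ on $I_k$, whatever regular and confined cells are added later. As $a_{k-m_i}\le2a_k$, that lemma gives
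\[
\int_{I_k}|\tilde e_i|\le8c_1a_k^2,\qquad|\tilde e_i|\le6\kappa a_k ,
\]
and its part (ii) applies beyond the distance $2c_1a_k<r_k$ from the midpoint. On $I_k$ set
\[
e=H\tilde e+\frac{f_k}{2r_k}1_{\rm core}+w^\flat .
\]
Its integral is $\mu(k)$. Off the core, $|e|\le D_k\circ\rho\le c_1a_k^2/\delta\le a_k/2$. Furthermore
\[
\int_{I_k}|e_i|\le8Mc_1a_k^2<a_kr_k,\qquad|e|\le(6\kappa\|H\|+1)a_k .
\]
Thus $I_k$ is regular and $|x^c+e-v^0|\le6\kappa Ma_k$, which completes the induction.

On $[0,\delta/4]$ we have $\tilde e=0$ and $d^\flat=S(x1_{t<0})$, so $\bar x+e$ is the true inflow there. By Lemma~\ref{lem:start}, the continuation $\bar x+e$ solves the closed loop up to the end of $I_{k_1}$, with measurements $Y(k)$. Uniqueness concludes the proof.
\end{proof}

Put $J=\lceil2\kappa\delta/a\rceil$ and $k_0=(J+1)\overline m$. When \eqref{eq:env} is iterated, each step to a cell of amplitude $a$ lowers $\ell$ by $a/(4\kappa)$. A nonzero term thus involves fewer than $J$ such steps. For constant amplitude this gives
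\begin{equation}\label{eq:D1}
\overline D_k\le M^J\|w^\flat\| .
\end{equation}
Also, $d^\flat$ vanishes after the cell $I_{\overline m}$, and a chain of steps from $k>k_0$ down to that cell or an earlier one visits at least $J$ indices not exceeding $k_0$. So if $a_k=a$ merely for $k\le k_0$, then
\begin{equation}\label{eq:D2}
\overline D_k\le2M^{J+2}\eta\,1_{k\le k_0}+M^k\|w\| .
\end{equation}

\section{Quantized Control}

\subsection{Description of the Quantizer}
The mass model is controlled by a standard block code. Group the cells into \emph{frames} of $N\ge\overline m$ cells, numbered $j=0,1,\dots$, and let $\Gamma=M^{1+N/\min m_i}$. This number bounds the free and the forced response of \eqref{eq:rec} over a frame. Let $\cQ$ be the set of centers of a minimal cover of $A^N[-1,1]^p$ by cubes of radius $1/4$.

\begin{lem}\label{lem:code}
Let $b_j\ge b_{j+1}\ge b_j/2>0$. There is a rule that sends one symbol of $\cQ$ at the end of each frame, for which
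\[
|\mu(k)|+|f_k|\le32M\Gamma^2b_j\quad\text{in frame }j,
\]
provided that the two integrals in \eqref{eq:model} are bounded by $b_{j'}$ in each frame $j'\le j$. The bound on $|f_k|$ holds without this proviso.
\end{lem}

\begin{proof}
Let $G_j=8\Gamma b_j$. The controller starts frame $j$ with an estimate $\hat\zeta^j$ of $\zeta(jN)$, where $\hat\zeta^0=0$. It applies $f_{jN+l}=-H(\hat\zeta^j_{i,m_i-l})_i$ for $0\le l<N$. The masses in the frame are then those of the uncontrolled model started from $\xi^j=\zeta(jN)-\hat\zeta^j$. Hence $|\zeta((j+1)N)-A^N\xi^j|\le\Gamma b_j$.

During the frame, $Y$ reveals $\xi^j$ with an error of at most $b_j$. The coder clips this measurement to a point $\xi'$ of $[-G_j,G_j]^p$, and sends $q\in\cQ$ with $|A^N\xi'-G_jq|\le G_j/4$. Set $\hat\zeta^{j+1}=G_jq$. If $|\xi^j|\le G_j$, then
\[
|\xi^{j+1}|\le G_j/4+2\Gamma b_j\le G_{j+1}.
\]
By induction, $|\mu(k)|\le9\Gamma^2b_j$. Since $|q|\le2\Gamma$, we always have $|f_k|\le32\|H\|\Gamma^2b_j$.
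\end{proof}

For $N=\overline m$ we have $\Gamma\le C$ and $\#\cQ\le(4\Gamma+1)^p$, so the rate is at most $C/\delta$ on every grid. On a fixed grid, the Jordan form of $A$ shows that the rate $(\log\#\cQ)/(N\delta)$ tends to $h/\delta$ as $N\to\infty$.

\subsection{The Minimal Data Rate}
\begin{thm}\label{thm:law}
Assume (A1)--(A3). There are $c,C>0$ such that, whenever
\begin{equation}\label{eq:range}
L:=\log(\eps/\eta)\ge C\qquad\text{and}\qquad\eps L\,\Omega(c/L)\le c,
\end{equation}
we have
\[
\frac c{\eps L}\le R^*(\eps,\eta)\le\frac C{\eps L}.
\]
The lower bound uses only (A3), and the upper bound only (A1) and (A2). If (A3) holds and all $g_i$ are linear, then $R^*(\eps,\eta)=\infty$ for all $\eps,\eta>0$.
\end{thm}

\begin{rem}
For commensurate speeds, the second condition in \eqref{eq:range} only asks that $\eps L$ be small. For almost all speeds it holds when $\eps L^{n+1}$ is small, which covers $\eta=\eps^q$ for any $q>1$ as $\eps\to0$. For arbitrary speeds it holds when $L$ is fixed and $\eps$ is small.
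\end{rem}

We first prove the upper bound. The lower bound is the subject of the next subsection.

\begin{proof}[Proof of the upper bound]
Let $a=\eps/(7\kappa M)$, and let $C_1$ be a large constant. By \eqref{eq:range}, there is a solution $\omega$ of \eqref{eq:bohr} with $\theta=c/L$ between $C_1/(\eps L)$ and $2C_1/(\eps L)$. Its grid has
\[
\frac{\eps L}{2C_1}\le\delta\le\frac{\eps L}{C_1},\qquad\beta\le\frac{c\eps}{C_1},\qquad J\le1+\frac{14\kappa^2ML}{C_1}.
\]
Fix $C_1$ so that $M^J\le Me^{L/2}$. Then \eqref{eq:small} holds if, in \eqref{eq:range}, $c$ is small and $C$ is large.

Apply $u=0$ until time $2\tmax$, so that $|x|\le C\eta$ until then. Next use \eqref{eq:u} with constant amplitude $a$, and Lemma~\ref{lem:code} with $N=\overline m$ and $b_j=C\delta\eta$. The rate is at most $C/\delta\le C/(\eps L)$. By \eqref{eq:D1}, the left side of \eqref{eq:cond} is at most
\[
C\delta\eta e^{L/2}\le C\eps^2Le^{-L/2},
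\]
which is below $c_1a^2$ for large $L$. Proposition~\ref{prop:red} gives $|x|\le7\kappa Ma=\eps$ at all times, and the maximum principle applies.
\end{proof}

\subsection{The Lower Bound}
Only (A3) is assumed here. Let $\kappa_0=\max_i\max_{|v|\le1}|g_i''(v)|$.

\begin{lem}\label{lem:h}
There is $c>0$ such that $h\ge c$ for every grid with $\beta\le c$.
\end{lem}

\begin{prop}\label{prop:low}
There are $c,C>0$ with the following property. Let $\eps(\cdot)$ be nonincreasing, let $\eta\le\eps(0)\le1$, and put $T=C(1+\log(\eps(0)/\eta))$. Suppose that, with $d=0$, a coder--controller of rate $R$ ensures $\|X(\cdot,t)\|\le\eps(t)$, either for all $\|X^0\|\le\eta$ when $w=0$, or for all $\|w\|\le\eta$ when $X^0=0$. Then $R\ge c/\delta$ for every grid such that
\begin{equation}\label{eq:drift}
\beta T+\kappa_0\Big(\eps(0)+\int_0^T\eps(t)\,dt\Big)\le c\delta .
\end{equation}
\end{prop}

\begin{proof}
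Let $\xi\in\R^p$ with $|\xi|\le\eta/M$. In the first case, let $X^0$ be the state produced by the past inflow whose $i$-th component is $\xi_{i,l}$ on the middle half of $I_{-l}$, $1\le l\le m_i$, and zero elsewhere. In the second case, let $w=H(\xi_{i,m_i-k})_i$ on the middle half of $I_k$, $k\ge0$, and zero elsewhere.

Suppose that $\xi$ and $\xi'$ lead to the same control on $[0,T]$. Outside the pulses just defined, the two inflows differ only where the outflows do. By finite speed, a difference in the $i$-th outflow at time $t$ comes from a difference in the inflow within
\[
\beta+\kappa_0\,\eps\big((t-2\tmax)^+\big)
\]
of $t-m_i\delta$. Trace such a difference back to a pulse. Each step goes back by at least $\tmin/2$, so the deviations add up to at most a constant times the left side of \eqref{eq:drift}. For small $c$, this bound is less than $\delta/8$.

The two inflows thus agree within $\delta/8$ of every grid point. By finite speed again, up to time $T$ the $i$-th components of the solutions agree near each segment $t=k\delta+m_i\delta z$. Integrate the difference of the conservation laws between two consecutive segments. The difference of the inflows has the same integral over $I_k$ as the difference of the outflows over $I_{k+m_i}$.

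In both cases, the cell integrals of the difference of the inflows, for $k\ge0$, are therefore given by \eqref{eq:rec} with $\zeta(0)=\frac\delta2(\xi-\xi')$. They are bounded by $2\delta\eps(0)$. For $k=\lfloor T/\delta\rfloor\ge\overline m$ we obtain
\[
|A^k(\xi-\xi')|\le4\eps(0).
\]

Let $E$ be the real invariant subspace of $A$ for the eigenvalues of modulus greater than one, and let $U=E\cap[-1,1]^p$. There are at most $e^{RT}$ controls on $[0,T]$. Hence $A^k(\frac\eta MU)$ is covered by that many translates of $4\eps(0)U$. Comparing volumes in $E$ gives
\[
hk\le RT+p\log\big(4M\eps(0)/\eta\big).
\]
Here $h\ge c$ by Lemma~\ref{lem:h}, $k\ge T/(2\delta)$ and $p\le C/\delta$. If the constant in $T$ is large, the last term is at most $hk/2$, and $R\ge c/\delta$ follows.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:law}]
Take $\eps(\cdot)\equiv\eps$, so that $T\le CL$, and let $c_2$ be a small constant. If $c$ in \eqref{eq:range} is much smaller than $c_2$, then \eqref{eq:bohr} gives a grid with
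\[
\frac{c_2}{\eps L}\le\frac1\delta\le\frac{2c_2}{\eps L},\qquad\beta\le\frac{c_2\delta}L .
\]
The left side of \eqref{eq:drift} is at most $Cc_2\delta$. Proposition~\ref{prop:low} applies and gives $R\ge c/(\eps L)$. In the linear case we may scale to $\eps\le1$, and $\kappa_0=0$. Then \eqref{eq:drift} holds for grids with arbitrarily small $\delta$.
\end{proof}

\subsection{Disturbance-to-State Stability at a Fixed Rate}
Suppose that the speeds are commensurate, and take the largest $\delta$ with $\tau_i=m_i\delta$. Then $\beta=0$ and $v^0=0$. Put $R_0=h/\delta$. This is the sum of the real parts of the unstable zeros in (A3) over one period strip $-\pi/\delta<\operatorname{Im}s\le\pi/\delta$. The next controller is not told the size of the data.

\begin{thm}\label{thm:dss}
Let the speeds be commensurate.
\begin{itemize}
\item[(a)] Assume (A1) and (A2), and let $R>R_0$. There are a coder--controller of rate $R$ and constants $C,\eta_0>0$, depending on $R$, such that
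\begin{equation}\label{eq:dss}
\|X(\cdot,t)\|\le\frac C{t+\log(1/\|X^0\|)}+\frac C{\log(1/\Delta)}
\end{equation}
whenever $\|X^0\|\le\eta_0$ and $|d|,|w|\le\Delta\le\eta_0$ on $[0,t]$.
\item[(b)] Assume (A3). Suppose that a coder--controller of rate $R$ gives
$\|X(\cdot,t)\|\le\varphi(\|X^0\|,t)+\gamma(\|w\|)$ for $d=0$ and all small $X^0,w$, with $\varphi$ of class $\mathcal{KL}$ and $\gamma$ of class $\mathcal K$. Then, for all small $s>0$,
\[
\min\{\varphi(s,0),\gamma(s)\}\ge\frac c{(1+R)\log(1/s)},\qquad\int_0^\infty\varphi(s,t)\,dt=\infty .
\]
In particular, no finite rate gives local exponential stability.
\end{itemize}
\end{thm}

\begin{proof}
(a) Choose $N\ge2\overline m$ with $\log(\#\cQ+1)\le RN\delta$. The extra symbol is a flag, and a frame lasts at least $2\tmax$. Constants, including a small exponent $\vartheta>0$, may now depend on $N$. By causality we may assume $|d|,|w|\le\Delta$ at all times. The controller cycles through three modes and starts in the first. Frames are counted from zero in each mode.

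\emph{Idle mode.} Apply $u=0$. The coder flags the first frame $l$ in which the essential supremum of $|y|$ exceeds $2^{-l}$. Let $s$ bound the state when the mode starts. If $s+\Delta$ is small, frame $0$ is not flagged. On every frame $l$ of the mode, including the flagged one,
\[
|x|,|y|\le C^{l+1}(s+\Delta),\qquad|x|\le C_2(2^{-l}+\Delta).
\]
The second bound holds for $l\ge1$ because frame $l-1$ was not flagged. A weighted geometric mean gives
\[
\min\{2^{-l},C^{l+1}(s+\Delta)\}\le C(s+\Delta)^\vartheta2^{-l/2}.
\]
Hence $|x|\le C(s+\Delta)^\vartheta2^{-l/2}+C\Delta$. After a flag in frame $l$, enter the active mode with
\begin{equation}\label{eq:eta}
\eta:=2C_22^{-l}\le C(s+\Delta)^\vartheta2^{-l/2}.
\end{equation}
The past inflow is bounded by $\eta+C\Delta$. It is bounded by $\eta$ unless $\eta\le C\Delta$.

\emph{Active mode.} Let $a=K_0/\log(1/\eta)$, with $K_0$ so large that $(2M)^J\le2M\eta^{-1/4}$. Use \eqref{eq:u} and Lemma~\ref{lem:code} with
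\[
a_k=a\,2^{-(k-k_0)^+/(2N)},\qquad b_j=3M^2\delta\eta\,2^{-j}.
\]
The coder flags the first frame $j$ over which $\int|y-\bar y|>\alpha_j:=\eta^{1/2}2^{-j}$.

Suppose that the past inflow is bounded by $\eta$ and that $\Delta\le\eta(2M^N)^{-j-1}$. By Lemma~\ref{lem:code}, \eqref{eq:D2} and $k_0/N\le J+1$, the left side of \eqref{eq:cond} is at most $C\eta^{3/4}2^{-j'}$ in each frame $j'\le j$. In that frame $a_k^2\ge a^22^{-j'-1}$, so \eqref{eq:cond} holds for small $\eta$. Proposition~\ref{prop:red} and Lemma~\ref{lem:cell}(i) then bound the integral of $|y-\bar y|$ over frame $j$ by $C\eta^{3/4}2^{-j}<\alpha_j$. A flag in frame $j$ therefore means that one of the two suppositions fails, and in either case
\begin{equation}\label{eq:flag}
\alpha_j\le C\Delta^\vartheta .
\end{equation}

We also need a bound that does not rest on these suppositions. Recall that $x-\bar x$ is the sum of $H(Sx-\bar y)$, the pulses in \eqref{eq:u}, and $w$. If frame $j-1$ was not flagged, the integral of $|x-\bar x|$ over it is at most $C(\alpha_j+\Delta)$. For $j=0$ the same holds for the past inflow. By contraction, this bound extends to frame $j$ with a larger constant. In that frame $\sqrt{\alpha_j}\le Ca_k$, and the pulses have height at most $Cb_j/a_k\le Ca_k$. Lemma~\ref{lem:lax}(b) thus gives $|x|\le C(a_k+\sqrt\Delta)$ on $I_k$. For small data this keeps $|x|\le\eps_0$, so the use of that lemma is justified step by step. Since $k_0\le C\log(1/\eta)$, we get
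\begin{equation}\label{eq:active}
|x|\le\frac C{k+\log(1/\eta)}+C\sqrt\Delta\quad\text{on }I_k .
\end{equation}

\emph{Shutdown.} After a flag, set $\bar x=0$ for all later times, and apply $Bu=-HS\bar x$ for two frames. By contraction and \eqref{eq:flag}, the integral of $|x-\bar x|$ over these frames is at most $C\Delta^\vartheta$. Lemma~\ref{lem:lax}(b) shows that \eqref{eq:active} persists. In the second frame the carrier has left the domain, and the same lemma gives $|x|\le C\Delta^{\vartheta/2}$. Return to the idle mode.

The first idle mode has $s=\|X^0\|$, and all later ones have $s\le C\Delta^{\vartheta/2}$. By \eqref{eq:eta},
\[
\log(1/\eta)\ge c\big(l+\log(1/(s+\Delta))\big).
\]
So all the smallness requirements hold if $\eta_0$ is small. The bound for the idle mode, \eqref{eq:active} and the maximum principle now give \eqref{eq:dss}.

(b) Subdivide the grid. We obtain a grid with zero mismatch and step $\delta'\ge c/(1+R)$ for which the conclusion of Proposition~\ref{prop:low} is false. Take $\eta=s$, and $\eps(t)=s+\gamma(s)$ or $\eps(t)=s+\varphi(s,t)$. Then \eqref{eq:drift} must fail, so
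\[
\eps(0)+\int_0^{C\log(1/s)}\eps(t)\,dt\ge\frac c{1+R}.
\]
This gives the two lower bounds. If some $\varphi(s_0,\cdot)$ were integrable, then for the second choice of $\eps(\cdot)$ the left side would tend to zero with $s$, by dominated convergence.
\end{proof}

\begin{rem}
One may instead wait for one frame and then enter the active mode with a fixed small $\eta$. For sufficiently small data, the same proof gives $\|X(\cdot,t)\|\le Ce^{-ct}+C/\log(1/\Delta)$. This has the form of the practical DSS estimate of \cite{TPT}, whose decaying term does not vanish with $X^0$. By (b), such a term is unavoidable if exponential decay is required at a finite rate.
\end{rem}

\subsection{Sensor Errors Only}
In \cite{TPT}, only the measurement is disturbed. In that setting a fixed rate gives a much smaller ultimate bound, with no condition on the speeds.

\begin{thm}\label{thm:sensor}
Assume (A1), (A2) and $w=0$. There are $R_1,\eta_0,C>0$ such that, for every $\Delta\in(0,\eta_0]$, some coder--controller of rate $R_1$ has the following property. If $\|X^0\|\le\eta_0$ and $\|d\|\le\Delta$, then $\|X(\cdot,t)\|\le\eps_0$ for all $t$, and
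\[
\|X(\cdot,t)\|\le C\sqrt\Delta\qquad\text{for }t\ge C\log(1/\Delta).
\]
\end{thm}

\begin{proof}
For every small $a$, \eqref{eq:bohr} with $\theta=1/(2\kappa C_0)$ gives a grid that satisfies \eqref{eq:small} and $\delta\le2C_0a$. For these grids $J\le C$. We use $N=\overline m$ throughout.

\emph{Step 1: a coarse carrier.} Fix such an $a$ and its grid, independently of $\Delta$. Wait until time $2\tmax$. Then use constant amplitude $a$ and $b_j=C\max\{\eta_02^{-j},\Delta\}$. Condition \eqref{eq:cond} holds if $\eta_0$ is small. After $C\log(1/\Delta)$ frames we have $|\mu(k)|\le C\Delta$, and $\overline D_k=0$ by \eqref{eq:D2}. One frame later, Lemma~\ref{lem:cell} shows that $Sx-\bar y$ is supported within $C\Delta$ of the cell midpoints, with an $L^1$ norm of at most $C\Delta$ per cell.

\emph{Step 2: shutdown.} At the end $t_*$ of the next frame, set $\bar x=0$ and apply $Bu=-HS\bar x$. Then $x=H(Sx-S\bar x)$. We follow the solution for $4\tmax$ time units; the bounds below keep it confined. Consider $S_ix_i-S_i\bar x_i$.
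\begin{itemize}
\item Before $t_*+m_i\delta-\delta/10$, it is as in Step 1, by finite speed. In particular it is bounded by $3\kappa a$.
\item Within $\delta/10$ of $t_*+m_i\delta$ it vanishes, because $x=\bar x$ within $\delta/4$ of $t_*$.
\item Afterwards it equals $S_i(x_i1_{t>t_*})$. Contraction and Lemma~\ref{lem:lax}(b) bound this by $C\sqrt\Delta$. By \eqref{eq:foot}, it vanishes unless $t-\tau_i$ is within $C\sqrt\Delta$ of the support of $x_i1_{t>t_*}$.
\end{itemize}
Hence $|x|\le\eta:=C\sqrt\Delta$ on $[t_*+2\tmax,t_*+4\tmax]$. Its support there lies within $C\sqrt\Delta$ of a set of at most $C$ points. These points are midpoints shifted by sums of the $\tau_i$, so they are known in advance.

\emph{Step 3: a fine carrier.} At time $t_*+4\tmax$, start a carrier of constant amplitude $a'=C'\sqrt\Delta$ on its own grid, of step $\delta'$. By Step 2 and Lemma~\ref{lem:start}, $d^\flat$ is supported in at most $C$ known cells of the first two frames. The forcing in \eqref{eq:model} thus lies in a known space of dimension $p_0\le C$. Let $E_j$ be the space of the values of $\zeta(jN)$ produced by such forcings when $f=0$. Then $\dim E_j\le p_0$, and $A^NE_j=E_{j+1}$ for $j\ge2$.

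Modify the rule of Lemma~\ref{lem:code} as follows. Let $b=C\delta'\eta$ bound the integrals in \eqref{eq:model}. Put $\hat\zeta^j=0$ for $j\le2$, and fix $G=Cb$ with $G\ge8\Gamma b$ and $G\ge|\xi^2|$. For $j\ge2$, the coder replaces its measurement of $\xi^j$ by a nearest point of $E_j\cap[-G,G]^p$. As its alphabet it uses a $1/4$-net of $A^N(E_j\cap[-1,1]^p)$ inside $E_{j+1}$. Such a net needs at most $(8\Gamma+1)^{p_0}$ points. By induction $\xi^j\in E_j$ and
\[
|\xi^{j+1}|\le G/4+2\Gamma b\le G .
\]
The left side of \eqref{eq:cond} is therefore at most $C\delta'\eta\le Ca'\eta$. This is below $c_1a'^2$ when $C'$ is large, and Proposition~\ref{prop:red} gives $|x|\le C\sqrt\Delta$. In both Steps 1 and 3 the frames last at least $3\tmax/4$, and the alphabets are bounded independently of $\Delta$.
\end{proof}

\subsection{Fewer Actuators}
When $\eps/\eta$ is a large constant, the order $1/\eps$ is reached without a carrier. We use either the filter of \cite{TPT} or the classical one-bit sigma--delta modulator \cite{IY}. Both are switched on at time $2\tmax$ and apply $u=K\psi$. Let $\Theta(t)=\int_{2\tmax}^t(y-\psi)$. The filter is $\dot\psi=\alpha(y-\psi)$, started from zero. The modulator samples the signs of the $\Theta_i$ with period $T_s$ and holds $\psi_i=\eps'\operatorname{sign}\Theta_i$, where $\operatorname{sign}0=1$.

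\begin{prop}\label{prop:sd}
Assume (A1), and $\|D(H+BK)D^{-1}\|<1$ for a positive diagonal matrix $D$. Let $\eps'$ be a sufficiently small fixed multiple of $\eps$. There are $c,C>0$, depending also on $K$, $D$ and this multiple, such that the following holds for $\eps\le c$. If $\|X^0\|,\|d\|,\|w\|\le\eta\le c\eps$, then both the filter with $\alpha\ge C/\eps$ and the modulator with $T_s\le c\eps$ keep $\|X(\cdot,t)\|\le\eps$. In particular $R^*(\eps,\eta)\le C/\eps$.
\end{prop}

\begin{proof}
Rescale the components so that $D=I$. As long as $|y|\le\eps'$, we have $|\psi|\le\eps'$, $|x|\le\eps$ and $|\Theta|\le\theta$, where $\theta=\eps'/\alpha$ or $\theta=2\eps'T_s$. After time $2\tmax$,
\[
x=(H+BK)Sx-BK\dot\Theta+BKd+w ,
\]
and before it $|x|\le C\eta$. Since $\|H+BK\|<1$, induction with Lemma~\ref{lem:lax}(c) gives $|\int_Ix|\le C\eta|I|+C\theta$ on all past intervals $I$. By Lemma~\ref{lem:lax}(b), $|y|\le C\eta+C\sqrt\theta\le\eps'$ for a further time $\tmin/2$. The bounds therefore hold at all times.
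\end{proof}

\subsection{Example}
Take the data of the example in \cite{TPT}:
\[
(\tau_1,\tau_2)=(1,\tfrac12),\qquad H=\begin{bmatrix}0.25&-1\\0&1.25\end{bmatrix},\qquad B=I .
\]
Here $\delta=1/2$, and $A$ has the eigenvalues $\pm1/2$ and $5/4$. So (A3) holds, and no finite rate keeps the linear plant uniformly bounded. Now let $g_i(v)=\tau_iv+\gamma_iv^2$ near zero, with $\gamma_i\ne0$, however small. Then $R_0=2\log(5/4)$, which is less than $0.65$ bits per unit time, and every larger rate yields \eqref{eq:dss}. On the other hand, tolerating disturbances of size $\eps^2$ at accuracy $\eps$ costs a rate of order $1/(\eps\log(1/\eps))$.

For the gain $K$ chosen in \cite{TPT}, the entrywise absolute value of $H+BK$ has spectral radius $(2+\sqrt3)/4<1$. Proposition~\ref{prop:sd} therefore applies. Their filter keeps the nonlinear plant within $O(1/\alpha)$ of the equilibrium when $\alpha$ is large and the data are at most $c/\alpha$.

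\section{Conclusions}
For fully actuated, genuinely nonlinear systems of the form \eqref{eq:sys} with an unstable linearization, we found the order of the minimal data rate as a function of accuracy and disturbance level, in the range \eqref{eq:range}. For commensurate speeds, this also identifies the best order of the local DSS gain at a fixed rate.

Several questions remain. We have not found the sharp constant in Theorem~\ref{thm:law}, and we do not claim that $R_0$ is the least rate in Theorem~\ref{thm:dss}. For incommensurate speeds, we do not know whether a fixed rate can give DSS with respect to $w$. Finally, the carrier uses exact knowledge of $H$ and the $g_i$, and our analysis relies on the absence of coupling inside the domain. It would be interesting to know what survives for the Saint-Venant equations.

\appendix
\section{Proof of Lemma~\ref{lem:lax}}
(a) Let $s,\bar s$ be the minimizers. If $Sx(t)>S\bar x(t)$, then $s<\bar s$, and \eqref{eq:foot} gives $Sx(t)\le\bar x(\bar s-)+b\le S\bar x(t)+b$. The other case is symmetric.

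(b) Let $v=Sx(t)$ with $|v|>b$. Take $\ell=(|v|-b)\operatorname{sign}(v)/\kappa$ in \eqref{eq:min}. Since $4\kappa\eps_0\le\tmin$, both $s$ and $s+\ell$ lie in $[t-2\tau,t-\tau/2]$. We get $(|v|-b)^2/(2\kappa)\le\theta$.

(c) Write \eqref{eq:lax} as the minimum of $V(t-\sigma)+g^*(\sigma)$ over $\sigma\in[\tau/2,2\tau]$, and compare its values at the two ends of $I$. \qed

\section{Proof of Lemma~\ref{lem:start}}
Since $\delta/4<\tmin/2$, on $[0,\delta/4]$ we have $|Sx|\le\eta$ and $\bar y=0$. This interval meets no core. Hence $|x-\bar x|\le M\eta$ for all $t\le\delta/4$, independently of the $f_k$, and $x$ is confined there.

For a confined continuation, define $d^\flat=(Sx-S\bar x)-\tilde e$. If $t>m_i\delta+\delta/8$, only inflows at positive times matter. There $x=x^c+e$ and $\bar x=x^c$, so $d_i^\flat(t)=0$.

For smaller $t$, only inflows before $\delta/4$ matter, so $d^\flat$ does not depend on the continuation. Since $v_i^0+v_{i,0}^+\ge0$, the function $\bar x_i$ is nondecreasing on $(-\infty,\delta/4)$. Lemma~\ref{lem:lax}(a) gives $|S_ix_i-S_i\bar x_i|\le M\eta$. If $t<m_i\delta-\delta/8$, only negative times matter, so $\tilde e_i(t)=S_i\bar x_i(t)=0$, which gives the stated formula. If $|t-m_i\delta|\le\delta/8$, the minimizers lie in $(-\delta/4,\delta/4)$, where $x_i^c$ is nondecreasing. Lemma~\ref{lem:lax}(a) then gives $|\tilde e_i(t)|\le M\eta$. \qed

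\section{Proof of Lemma~\ref{lem:h}}
Let $s_0$ be a zero as in (A3), and write $\operatorname{Re}s_0=2\sigma$. By Rouch\'e's theorem there is $\gamma>0$ such that $\det(I-H\diag(\chi_ie^{-s\tau_i'}))$ has a zero within $\sigma$ of $s_0$ whenever $|\tau_i'-\tau_i|\le\gamma$ and $|\chi_i-1|\le\gamma$ for all $i$.

Let $\beta\le\gamma$. Consider the homomorphism $\omega\mapsto(e^{-\mathrm i\omega m_i\delta})_i$ from the circle $\R/(2\pi/\delta)\Z$ to the $n$-torus. Partition the torus into $C_3$ Borel sets of diameter at most $\gamma$. One of them has a preimage of measure at least $2\pi/(C_3\delta)$. Subtracting one point of this preimage, we obtain a set of the same measure on which $|e^{-\mathrm i\omega m_i\delta}-1|\le\gamma$ for all $i$.

For each $\omega$ in this set, $\det(I-H\diag(e^{-sm_i\delta}))$ has a zero within $\sigma$ of $s_0+\mathrm i\omega$. One zero accounts for an arc of length at most $2\sigma$. There are thus at least $\pi/(C_3\sigma\delta)$ zeros with real part at least $\sigma$ that are distinct modulo $2\pi\mathrm i/\delta$. Each contributes at least $\sigma\delta$ to $h$, so $h\ge\pi/C_3$. \qed

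\end{document}
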